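\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cR{{\mathcal R}}
\def\cS{{\mathcal S}}
\def\cX{{\mathcal X}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\cl}{cl}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Asm}[Thm]{Assumption}
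\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rmk}[Thm]{Remark}

\title{Query Complexity of Weak Mean-Field and Many-Player Equilibria on Finite State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask how many evaluations of the terminal cost are needed to find an $\eps$-equilibrium of a continuous-time, finite-state mean-field game with strongly convex costs and no monotonicity. Equilibria are weak, meaning that they may depend on a public random signal. Our main result is that every scheme needs more than $2^{\eps^{-c}}$ evaluations in the worst case. The hard games have a fixed horizon and at most $1/\eps$ states. They are $C^r$-small perturbations of independent copies of one four-state game, and $c=1/(80r)$. The bound also holds for closed-loop $\eps$-Nash equilibria with uniformly bounded controls among at least $\eps^{-3}$ evenly distributed players, and hence for the Markov perfect equilibrium. Conversely, if costs and rates are bounded uniformly in the number of states, a multi-rate Picard iteration finds a weak $\eps$-equilibrium with $2^{O(1/\eps)}$ evaluations. The best dimension-free rate is therefore polylogarithmic in the number of evaluations.
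\end{abstract}

\section{Introduction}

We consider symmetric games in continuous time in which each player controls her jump rates on a finite set $\cX=\{1,\ldots,d\}$. With a continuum of players, these are finite-state versions of the mean-field games (MFGs) of Lasry and Lions~\cite{LL} and of Huang, Malham\'e and Caines~\cite{HMC}. With $N+1$ players and strongly convex costs, there is exactly one Markov perfect equilibrium (MPE), by a theorem of Gomes, Mohr and Souza~\cite{GMS}.

H\"ofer, Lauri\`ere, Soner and Yan~\cite{HLSY} proved that iterated best responses converge to this equilibrium geometrically, with no monotonicity assumption, and they attribute this to the inertia of continuous-time dynamics. Their constants depend on $N$ and $d$, and one exact best response involves all $\binom{N+d-1}{d-1}$ empirical distributions. They also propose a simulation-based variant that avoids this enumeration. This raises the question of whether inertia makes non-monotone games tractable. Can some scheme find an $\eps$-equilibrium at a cost polynomial in $N$, $d$ and $1/\eps$?

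Global convergence results for MFG algorithms typically use a monotone or potential structure~\cite{BEVZ,CH,Perrin}. Without it, classical equilibria inherit the difficulty of Brouwer's theorem~\cite{HPV,Rub}, and Yardim, Goldman and He~\cite{YGH} prove PPAD-completeness in discrete time. These results do not answer the question. The limits of closed-loop Nash equilibria are in general \emph{weak} equilibria, whose population flow is random~\cite{CDL,Lacker}, and randomized solution concepts can be much easier than fixed points. For instance, no-regret algorithms reach mean-field coarse correlated equilibria without structural assumptions~\cite{CCT,Muller}. Anagnostides and Zheng~\cite{AZ} prove an exponential query bound for a refinement of correlated equilibrium by showing that its solutions are nearly deterministic. Theorem~\ref{thm:upper} below excludes such a reduction for weak equilibria at fixed accuracy. The exponential lower bounds for swap regret and calibration~\cite{DDFG,DFGSZ,FGMS,PR} concern a learner who faces an online adversary, while a numerical scheme chooses its own queries.

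In this work, we answer the question in the negative for all schemes that access the terminal cost through evaluations. The proof has three ingredients. First, in a network of two-state synchronization games, a weak equilibrium solves an equation $w=A\Psi(w)$, where $A$ is an average of conditional expectations. Second, near the critical coupling strength, small complex perturbations of $\Psi$ produce resolvents of $A$. Averages of these resolvents force $K$ groups of players to act one after another, although the game is time-homogeneous and the public signal is arbitrary. Third, we place a binary counter with hidden digits on these groups. The counter pushes each group in a direction that is known before the group acts, so randomization cannot cancel the push. Every approximate equilibrium must then reach the end of the counter, which takes $2^K-1$ queries to locate.

Our contributions are the following.
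\begin{itemize}
\item Theorem~\ref{thm:lower} shows that, for each $r\ge1$, weak $\eps$-equilibria require more than $2^{\eps^{-1/(80r)}}$ queries on a class of games with fixed constants, $C^r$ couplings and $d\le1/\eps$. This holds even if derivatives are supplied and only one sample of the terminal distribution is requested.
\item The same theorem covers the finite-player game of~\cite{HLSY} with at least $\eps^{-3}$ evenly distributed players. It applies to all closed-loop $\eps$-Nash equilibria with controls bounded by $2$, which include the MPE.
\item Theorem~\ref{thm:upper} shows that the lower bound has the right form. Under Assumption~\ref{asm}, a multi-rate Picard iteration needs $2^{O(1/\eps)}$ queries for every $d$. For Lipschitz data, positive noise and large $N$, Proposition~\ref{prop:N} turns its output into an approximate Nash equilibrium that uses no external signal.
\end{itemize}
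The two exponents do not match, and we do not determine the optimal one.

Several tools are borrowed. Hiding a chain of random vectors is a standard device in oracle complexity~\cite{CDHS}, and the nested structure of our counter resembles the one-permutation contractions of~\cite{UEOPL}. The average of resolvents is Butterworth's filter~\cite{But}. The change of measure for a deviating player follows Lacker~\cite{Lacker}. The hierarchy of time scales in our iteration is adapted from the swap regret algorithms of~\cite{DDFG,PR} and the calibration algorithms of~\cite{FGMS,Peng}.

Section~\ref{sec:game} describes the games, and Section~\ref{sec:schemes} states the results. The mean-field lower bound is proved in Section~\ref{sec:lower} and the convergence of the iteration in Section~\ref{sec:upper}. Section~\ref{sec:N} treats finitely many players.
\vspace{5pt}

\textbf{Notation.} We write $\Sigma\subset\R^d$ for the probability vectors on $\cX$, and $|\cdot|_p$ for the $\ell^p$ norms. At a state $x$, the components of an action $a\in\R_+^{d-1}$ are indexed by $y\ne x$. For $p\in\R^d$ we set $\Delta_xp:=(p(y)-p(x))_{y\neq x}$. The symbol $\avg$ denotes an arithmetic mean over a finite index set. We fix a smooth nondecreasing function $\Theta:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

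\section{Mean-field and finite-player games}
\label{sec:game}

\subsection{Dynamics}

The rates have the form used in~\cite{HLSY}. Given $\lambda^0,\lambda^1:\cX\times\Sigma\to\R_+^{d-1}$, a player at $x$ who takes the action $a$ and faces the distribution $\mu$ jumps to $y$ at the rate
$$
\lambda_y(x,\mu,a):=\lambda^0_y(x,\mu)+\lambda^1_y(x,\mu)\,a_y .
$$
A \emph{public signal} is a probability space with a filtration $(\cG_t)_{t\in[0,T]}$ satisfying the usual conditions. A \emph{flow} is a continuous adapted process $(\mu_t)$ in $\Sigma$. A \emph{control} is a family of bounded progressively measurable processes $\alpha(t,x)\in\R_+^{d-1}$, $x\in\cX$. Given the signal, the law $\pi_t$ of a tagged player who uses $\alpha$ solves
\begin{equation}\label{eq:forward}
\frac{\d}{\d t}\pi_t(y)=\sum_{x\ne y}\Big[\pi_t(x)\lambda_y(x,\mu_t,\alpha(t,x))-\pi_t(y)\lambda_x(y,\mu_t,\alpha(t,y))\Big].
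\end{equation}
The signal does not enter the rates or the costs directly.

\subsection{Control problem of the tagged player}

For a running cost $\ell\ge0$ and a terminal cost $g\ge 0$, the tagged player minimizes
$$
J(\pi_0,\alpha;\mu):=\E\Big[\int_0^T\sum_x\pi_t(x)\,\ell(x,\mu_t,\alpha(t,x))\,\d t+\sum_x\pi_T(x)\,g(x,\mu_T)\Big].
$$

\begin{Asm}\label{asm}
The functions $\lambda^0,\lambda^1,\ell$ are continuous and $g$ is Borel. There are constants $\gamma,\Lambda>0$ and a stochastic matrix $\kappa$ such that, for all $x\neq y$ and $\mu$, the map $a\mapsto\ell(x,\mu,a)-\gamma|a|_2^2$ is convex and
$$
\ell(x,\mu,0)\le\Lambda,\qquad g(x,\mu)\le\Lambda,\qquad \lambda^0_y(x,\mu)+\lambda^1_y(x,\mu)^2\le\Lambda\,\kappa(x,y).
$$
\end{Asm}

Every game with continuous data satisfies the three displayed bounds for some $\Lambda$ and $\kappa$. They serve to compare games with different $d$. The Hamiltonian is
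$$
H(x,\mu,\Delta_xp):=\min_{a\in\R_+^{d-1}}\Big\{\ell(x,\mu,a)+\sum_{y\ne x}\lambda_y(x,\mu,a)\,(p(y)-p(x))\Big\},
$$
and $\hat\alpha(x,\mu,\Delta_xp)$ denotes the unique minimizer.

\subsection{Weak equilibria and Nash equilibria}

The next definition is a finite-state, approximate version of the weak solutions in~\cite{CDL,Lacker}.

\begin{Def}
A \emph{weak $\eps$-equilibrium} starting from $\mu_0\in\Sigma$ consists of a public signal, a flow $\mu$ with initial value $\mu_0$, and a control $\alpha$, such that $\pi=\mu$ solves \eqref{eq:forward} and
$$
J(\mu_0,\alpha;\mu)\le J(\mu_0,\alpha';\mu)+\eps\qquad\text{for every control }\alpha'.
$$
It is \emph{classical} if the filtration is trivial.
\end{Def}

In the finite-player game, players $i=0,\ldots,N$ start from given states. We write $\bar\mu_t$ for the empirical distribution of all players and $\mu^{-i}_t$ for that of the players other than $i$. A \emph{strategy} $\alpha^i$ is a bounded predictable function of the paths of all players. Player $i$ jumps at the rates $\lambda_y(X^i_{t-},\mu^{-i}_{t-},\alpha^i_t)$ and pays
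$$
J^i:=\E\Big[\int_0^T\ell(X^i_t,\mu^{-i}_t,\alpha^i_t)\,\d t+g(X^i_T,\mu^{-i}_T)\Big].
$$
A profile of strategies is an \emph{$\eps$-Nash equilibrium} if no player can lower her cost by more than $\eps$ by changing her own strategy. By dynamic programming, the MPE of~\cite{GMS,HLSY} has this property with $\eps=0$.

\section{Iterative schemes}
\label{sec:schemes}

\begin{Def}
A \emph{scheme with $Q$ queries} knows all the data except $g$. It selects $Q$ points of $\Sigma$, adaptively and possibly at random. At each point it is told the values of $g(x,\cdot)$, $x\in\cX$, and of all their derivatives that exist. It then produces an output. Its other computations are unrestricted.
\end{Def}

A best response to a deterministic flow costs one query. Thus fictitious play, mirror descent, Newton's method and training on simulated trajectories all fall under this definition.

\subsection{A lower bound}

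We use a variant of the synchronization games in~\cite{CDFP} and \cite[Section 7.1]{HLSY}. Let $d$ be a multiple of $4$, let $T=1$, and let $\mu_0$ be uniform. A state is a pair $x=(j,s)$ of a \emph{type} $j\in\{1,\ldots,d/2\}$ and a \emph{spin} $s=\pm1$. With $x':=(j,-s)$, set
$$
\lambda^0_y(x,\mu)=\lambda^1_y(x,\mu)=\mathbf 1_{\{y=x'\}},\qquad
\ell(x,\mu,a)=\frac12(a_{x'}-1)^2+\frac12\sum_{y\ne x,x'}a_y^2 .
$$
Types never change, so each has mass $2/d$. We record their mean spins and group them into complex numbers:
$$
m_j(\mu):=\frac d2\big(\mu(j,1)-\mu(j,-1)\big),\qquad w_\iota:=m_{2\iota-1}+\mathrm{i}\,m_{2\iota},\qquad \iota=1,\ldots,d/4 .
$$
Borel functions $\Psi_\iota=\psi_{2\iota-1}+\mathrm i\,\psi_{2\iota}:\Sigma\to\C$ with $|\Psi_\iota|\le1/5$ define the terminal cost
\begin{equation}\label{eq:g}
g((j,s),\mu):=\frac12-\frac{s\,\psi_j(\mu)}{2c_0}\in[0,1],\qquad c_0:=\frac{1-e^{-8}}4 .
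\end{equation}
These games satisfy Assumption~\ref{asm} with $\gamma=1/2$ and $\Lambda=2$. Let $\Pi(w):=(1-\Theta(24|w|-3))\,w$. Then $\Pi(w)=w$ for $|w|\le1/8$, and $|\Pi|\le1/6$.

\begin{Def}
For an integer $r\ge1$, the class $\cC_r$ consists of the above games, for all $d$, in which
$$
\Psi_\iota(\mu)=\Pi(w_\iota(\mu))+\varphi_\iota(\mu),
$$
where $\varphi_\iota$ is smooth on $\R^d$ and its partial derivatives of orders $0,\ldots,r$ are bounded by $1/30$ on $\Sigma$.
\end{Def}

For $\varphi=0$ the game splits into $d/4$ copies of one four-state game. This part of the coupling is local: it is smooth, uniformly in $d$, as a function of the density of $\mu$ relative to the uniform measure. Our main result is the following.

\begin{Thm}\label{thm:lower}
Let $r\ge1$ and let $\eps>0$ be sufficiently small, depending on $r$. There are $d\le1/\eps$, a finite family of games in $\cC_r$ with $d$ states, and a closed set $E_g\subset\Sigma$ for each terminal cost $g$ in the family, with the following properties.
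\begin{enumerate}[(i)]
\item Every weak $\eps$-equilibrium satisfies $\P(\mu_T\in E_g)\ge9/10$.
\item Suppose that $N+1\ge\eps^{-3}$ and that each state initially contains the same number of players. Then every $\eps$-Nash equilibrium whose strategies take values in $[0,2]^{d-1}$ satisfies $\P(\bar\mu_T\in E_g)\ge9/10$. This includes the MPE.
\item For every scheme that makes at most $2^{\eps^{-1/(80r)}}$ queries and outputs a point of $\Sigma$, the family contains a game in which the output is within $|\cdot|_1$-distance $\eps$ of $E_g$ with probability at most $1/10$.
\end{enumerate}
\end{Thm}

A scheme that has found an equilibrium can simulate it without further queries. Hence no scheme with polynomially many queries in $N$, $d$ and $1/\eps$ can find, with probability $1/2$ in every game of $\cC_r$, an equilibrium as in (i) or (ii). This is consistent with the geometric convergence in~\cite{HLSY}, where $N$ and $d$ are fixed.

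\subsection{Multi-rate Picard iteration}

We return to a general game satisfying Assumption~\ref{asm}. Fix $K\ge1$ and set $h:=T/(K+1)$ and $t_k:=kh$. The signal consists of independent fair bits $\omega_1,\ldots,\omega_K$, with $\omega_k$ revealed at time $t_k$. During the period $[t_k,t_{k+1})$ the game is at the \emph{node} $(k,b)$, where $b\in\{0,\ldots,2^k-1\}$ has binary digits $\omega_1\ldots\omega_k$.

Each node carries a vector $W_{k,b}\in\R^d$, the continuation value at the end of its period. The players at $(k,b)$ respond to $W_{k,b-1}$, which is the previous iterate for the same period. Each period is thus revised twice as often as the one before it.

\begin{algorithm}[H]
\caption{Multi-rate Picard iteration}\label{alg}
\begin{algorithmic}[1]
\State Set $W_{k,-1}\gets0$ for $k=0,\ldots,K$, and call \textsc{Visit}$(0,0,\mu_0)$.
\Procedure{Visit}{$k,b,\nu$}
\State On $[t_k,t_{k+1}]$, solve \eqref{eq:forward} with $\pi=\mu$, $\mu_{t_k}=\nu$ and $\alpha(t,x)=\hat\alpha(x,\mu_t,\Delta_xW_{k,b-1})$.
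\State Store the solution and its control as $\mu_{k,b}$ and $\alpha_{k,b}$, and set $\nu'\gets\mu_{k,b}(t_{k+1})$.
\If{$k=K$}
\State $W_{k,b}\gets g(\cdot,\nu')$.
\Else
\State Call \textsc{Visit}$(k+1,2b,\nu')$, and then \textsc{Visit}$(k+1,2b+1,\nu')$.
\State $W_{k,b}\gets\frac12\big(v_{k+1,2b}(t_{k+1})+v_{k+1,2b+1}(t_{k+1})\big)$.
\EndIf
\State On $[t_k,t_{k+1}]$, solve $-\frac{\d}{\d t}v_{k,b}(t,x)=H(x,\mu_{k,b}(t),\Delta_xv_{k,b}(t))$ with $v_{k,b}(t_{k+1})=W_{k,b}$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The visit to $(k,b-1)$ ends before the visit to $(k,b)$ begins, so $W_{k,b-1}$ is available when it is needed. If the forward equation has several solutions, any one may be used. The algorithm makes $2^K$ queries and solves fewer than $2^{K+2}$ systems of $d$ ordinary differential equations. Its output is the pair $(\mu,\alpha)$ that equals $(\mu_{k,b},\alpha_{k,b})$ at the node $(k,b)$.

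\begin{Thm}\label{thm:upper}
Under Assumption~\ref{asm}, there is a constant $C_*$, depending only on $\gamma$, $\Lambda$ and $T$, such that
$$
J(\pi_0,\alpha;\mu)\le\inf_{\alpha'}J(\pi_0,\alpha';\mu)+\frac{C_*}{K},\qquad \pi_0\in\Sigma,\ K\ge1 .
$$
In particular, Algorithm~\ref{alg} returns a weak $(C_*/K)$-equilibrium.
\end{Thm}

\begin{Cor}
Let $\eps_r(Q)$ be the infimum of all $\eps$ for which some scheme with $Q$ queries returns a weak $\eps$-equilibrium with probability at least $1/2$ in every game of $\cC_r$. There is an absolute constant $C$ such that, for all large $Q$,
$$
(\log_2Q)^{-80r}\le\eps_r(Q)\le C\,(\log_2Q)^{-1}.
$$
\end{Cor}

\begin{proof}
For the upper bound take $K=\lfloor\log_2Q\rfloor$. Suppose that a scheme succeeds with $\eps=(\log_2Q)^{-80r}$, and draw $\mu_T$ from its output. By Theorem~\ref{thm:lower}(i), this point lies in $E_g$ with probability at least $9/20$ in every game of the family. This contradicts (iii).
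\end{proof}

With finitely many players, the bits can be read from the players' own jumps.

\begin{Prop}\label{prop:N}
In addition to Assumption~\ref{asm}, suppose that $\lambda^0,\lambda^1,g,\ell$ are Lipschitz in $\mu$, locally uniformly in $a$, and that $\sum_y\lambda^0_y(x,\mu)>0$ for all $(x,\mu)$. Run Algorithm~\ref{alg} from $\bar\mu_0$. Let every player use the resulting control, with $\omega_k$ replaced by the parity of the total number of jumps before $t_k$. This profile is a $(C_*/K+C'N^{-1/4})$-Nash equilibrium, where $C'$ depends on the data and on $K$, but not on $N$ or the initial states.
\end{Prop}

\begin{Rmk}
Theorem~\ref{thm:upper} has no analogue for classical equilibria. By~\cite{Rub}, in the form stated in~\cite{AZ}, there is $c>0$ such that $2^{\Omega(n)}$ evaluations are needed to find, with probability $2/3$, a point $x$ with $|f(x)-x|_2\le c\sqrt n$ for a $(1/c)$-Lipschitz map $f:[0,1]^n\to[0,1]^n$. Take $n=d/2$ and $\psi=f(x)/8$ in \eqref{eq:g}, where $x$ is the projection of $8m(\mu)$ onto the cube. By Lemma~\ref{lem:response} below, a classical $(c/8)^2$-equilibrium provides such a point. At this fixed accuracy, classical equilibria therefore need $2^{\Omega(d)}$ values of $g$, while weak equilibria need a bounded number.
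\end{Rmk}

\section{Proof of the lower bound}
\label{sec:lower}

In this section, we prove parts (i) and (iii) of Theorem~\ref{thm:lower}. Constants $C$ are absolute, and constants $C_r$ depend only on $r$. Given $\eps$, we set $K:=\lceil\eps^{-1/(80r)}\rceil+1$, which we may assume to be large, and
\begin{equation}\label{eq:param}
R:=2K^2,\quad n:=K^6,\quad d:=4KRn=8K^9,\quad \eta:=K^{-2},\quad\sigma:=K^{-9},\quad\delta:=K^{-22r}.
\end{equation}
Then $\eps\le(2/K)^{80r}$ and $d\le1/\eps$. On $\R^n$ we use $\langle y,z\rangle:=\avg_\nu y_\nu z_\nu$ and $\|z\|:=\avg_\nu|z_\nu|$.

\subsection{Linear response}

Let $\rho(t):=e^{-4(1-t)}$, so that $\int_0^12\rho^2\,\d t=c_0$. Given a public signal, define
$$
AZ:=\frac1{c_0}\int_0^12\rho(t)^2\,\E[Z\,|\,\cG_t]\,\d t
$$
for integrable, $\cG_1$-measurable, complex random variables $Z$.

\begin{Lem}\label{lem:response}
For any terminal cost of the form \eqref{eq:g}, every weak $\eps$-equilibrium satisfies
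$$
\avg_j\ \E\big|m_j(\mu_1)-A\psi_j(\mu_1)\big|^2\le\eps .
$$
\end{Lem}

\begin{proof}
Consider a tagged player of type $j$ with a uniform initial spin and an arbitrary control. Let $\pi_t(s)$ be the conditional law of her spin, and let $a_t(s)$ be the component of her control towards the opposite spin. Set
$$
u_t:=\sum_{s=\pm1}s\,\pi_t(s)(1-a_t(s)),\qquad Y_t:=\frac{\rho(t)}{c_0}\,\E[\psi_j(\mu_1)\,|\,\cG_t]\in[-1,1].
$$
Her mean spin $\bar m_t$ solves $\frac{\d}{\d t}\bar m_t=-4\bar m_t+2u_t$, so $\bar m_1=\int_0^12\rho u\,\d t$. By Jensen's inequality her running cost is at least $u_t^2/2$. Her terminal cost is $\frac12-\bar m_1\psi_j(\mu_1)/(2c_0)$. Since $u$ is adapted, her total cost is at least
$$
\frac12+\E\int_0^1\Big(\frac12u_t^2-u_tY_t\Big)\d t=\frac12-\frac12\E\int_0^1Y_t^2\,\d t+\frac12\E\int_0^1(u_t-Y_t)^2\,\d t .
$$
The control $a_t(s)=1-sY_t$, with all other components zero, gives $u=Y$ and attains this bound. Hence the equilibrium control satisfies $\avg_j\frac12\E\int_0^1(u-Y)^2\,\d t\le\eps$. For this control,
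$$
m_j(\mu_1)-A\psi_j(\mu_1)=\int_0^12\rho\,(u-Y)\,\d t .
$$
We conclude by the Cauchy--Schwarz inequality, as $\int_0^14\rho^2\,\d t\le1/2$.
\end{proof}

The rest of the argument uses only the following property.

\begin{Def}
A \emph{$\tau$-solution} is a public signal with a $\cG_1$-measurable $\mu_1\in\Sigma$ that gives mass $2/d$ to each type and satisfies $\avg_\iota\E|w_\iota(\mu_1)-A\Psi_\iota(\mu_1)|\le\tau$.
\end{Def}

By Lemma~\ref{lem:response}, a weak $\eps$-equilibrium is a $\sqrt{2\eps}$-solution.

We change time by $\theta=c_0^{-1}\int_0^t2\rho^2$, and write $P_\theta$ for the conditional expectation at the new time $\theta\in[0,1]$. Then $A=\int_0^1P_\theta\,\d\theta$ is a self-adjoint contraction of $L^2$. Set $S:=I-A$, and for $f\in C^1([0,1];\C)$ define
\begin{equation}\label{eq:calculus}
f(S):=f(1)I-\int_0^1f'(\theta)P_\theta\,\d\theta,\qquad\text{so that}\qquad \|f(S)\|_{L^1\to L^1}\le|f(1)|+\int_0^1|f'|\,\d\theta .
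\end{equation}
The function $f(\theta)=\theta$ gives $S$. Since $P_\theta P_{\theta'}=P_{\theta\wedge\theta'}$, we have
$$
\int_0^1\!\!\int_0^1f_1'(\theta)f_2'(\theta')P_\theta P_{\theta'}\,\d\theta\,\d\theta'=\int_0^1\big[f_1'\,(f_2(1)-f_2)+f_2'\,(f_1(1)-f_1)\big]P_\theta\,\d\theta ,
$$
and therefore $f_1(S)f_2(S)=(f_1f_2)(S)$.

\subsection{A hidden counter}

To each binary word $b$ of length $|b|<K$ we attach a \emph{key} $y_b\in\{-1,1\}^n$. Let $b^-:=b01\ldots1$ and $b^+:=b10\ldots0$ be its completions to length $K$. Let $i(b)$ be the integer with binary digits $b^+$, so that $b^-$ represents $i(b)-1$. The map $i$ is a bijection onto $\{1,\ldots,2^K-1\}$. Its largest value is taken at the word $b_*$ made of $K-1$ ones.

For $z=(z_1,\ldots,z_K)\in(\R^n)^K$, set $c_b(z):=\langle y_b,z_{|b|+1}\rangle$. We define weights on words of length at most $K$ by
$$
p_\emptyset:=1,\qquad p_{b0}:=p_b\,\big(1-\Theta(8c_b-2)\big),\qquad p_{b1}:=p_b\,\Theta(8c_b-5).
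$$
The digit following $b$ thus reads $0$ when $c_b\le1/4$ and $1$ when $c_b\ge3/4$. The two cutoffs have disjoint closed supports. Hence, near any given $z$, at most one weight of each length is not identically zero. For $|b|<K$ and $k=1,\ldots,K$, set
\begin{align*}
a_b&:=\Theta(2p_b)\Big[1-\big(1-\Theta(c_b/\eta-1)\big)(1-p_{b^-})\Big], & G_k(z)&:=\sum_{|b|=k-1}a_b\,y_b,\\
q_b&:=\Theta(2p_b-1), & \xi_k(z)&:=\sum_{|b|=k-1}q_b\,y_b .
\end{align*}
The map $G$ displays the key $y_b$ only if $z$ is already correlated with it, or if the counter stands at $i(b)-1$. The map $\xi$ does not enter the game and serves as a test function.

\begin{Lem}\label{lem:counter}
The following hold.
\begin{enumerate}[(a)]
\item We have $|G_k|_\infty,|\xi_k|_\infty\le1$. The map $\xi_k$ depends only on $z_1,\ldots,z_{k-1}$, and
$$
|\xi_k(z)-\xi_k(z')|_\infty\le C\sum_{k'=1}^K\|z_{k'}-z'_{k'}\| .
$$
\item For all $z\in(\R^n)^K$ and $\bar z\in([-1,1]^n)^K$,
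$$
\sum_{k=1}^K\Big(\langle\xi_k(z),G_k(z)-\bar z_k\rangle+\|z_k-\bar z_k\|\Big)\ \ge\ \frac14\mathbf 1_{\{c_{b_*}(z)<3/4\}}-2K\eta .
$$
\item For $j\ge1$, let $G^{(j)}$ be defined like $G$, but with $c_b$ replaced by $0$ whenever $i(b)\ge j$. Then $G^{(j)}$ depends only on the keys with $i(b)\le j$. If $c_b(z)<\eta$ for all $b$ with $i(b)\ge j$, then $G=G^{(j)}$ near $z$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Locally each sum has at most one term. The derivative of $p_b$ in a direction $\dot z$ is bounded by $C\sum_k\|\dot z_k\|$, and we integrate along the segment from $z$ to $z'$.

(b) We have $\langle\xi_k,G_k\rangle=\sum_{|b|=k-1}q_ba_b$. Also $\langle y_b,\bar z_k\rangle\le(c_b\wedge1)+\|z_k-\bar z_k\|$ for $|b|=k-1$. The left-hand side is therefore at least
$$
\sum_{|b|<K}q_b\big(a_b-(c_b\wedge1)\big),
$$
a sum with at most $K$ nonzero terms. If $q_b>0$, then $p_b>1/2$, and so $a_b\ge\max\{\Theta(c_b/\eta-1),p_{b^-}\}$. In particular, $a_b=1$ when $c_b\ge2\eta$, and every term is at least $-2\eta$.

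It remains to find a term of size at least $1/4$ when $c_{b_*}<3/4$. Start at the empty word. From $b$, move to $b0$ if $c_b\le1/4$, move to $b1$ if $c_b\ge3/4$, and stop otherwise. All visited words have weight one. If we stop at a word $b$ with $|b|<K$, its term equals $1-c_b\ge1/4$. Otherwise we reach a word of length $K$, which contains a zero because $c_{b_*}<3/4$. This word is $b^-$, where $b$ is the prefix before its last zero. Then $q_b=a_b=1$ and $c_b\le1/4$, so the term of $b$ is at least $3/4$.

(c) In the definition of $G^{(j)}$ we have $p_{b1}=0$ whenever $i(b)\ge j$. Every nonzero word of length $K$ is of the form $b^+$. Hence all words of length $K$ with positive weight represent integers less than $j$. If $i(b)>j$, then $p_{b^-}=0$ and $c_b$ is replaced by $0$, so $a_b=0$. This proves the first claim. The second holds because all cutoffs applied to $c_b$ are constant on $(-\infty,\eta]$.
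\end{proof}

\subsection{The couplings}

We identify $\iota\in\{1,\ldots,d/4\}$ with a triple $(k,l,\nu)$, where $1\le k\le K$, $1\le l\le R$ and $1\le\nu\le n$. Set
$$
\delta_k:=2^{k/K}\delta,\qquad \beta_\iota:=\delta_k\,e^{\mathrm i\pi(2l-1)/R}.
$$
Since $R$ is even,
\begin{equation}\label{eq:beta}
\delta\le|\beta_\iota|\le2\delta,\qquad|\Im\beta_\iota|\ge|\beta_\iota|\sin(\pi/R)\ge2|\beta_\iota|/R .
\end{equation}
Fix a smooth $1$-Lipschitz function $\cl:\R\to[-2,2]$ that is the identity on $[-1,1]$ and has a compactly supported derivative. For each choice of keys, we define a game and a target set by
\begin{gather*}
z_{k,\nu}(\mu):=\cl\Big(\sigma^{-1}\avg_l\,\Re w_{(k,l,\nu)}(\mu)\Big),\qquad
\varphi_\iota(\mu):=\beta_\iota\big(w_\iota(\mu)-\sigma\,G_{k,\nu}(z(\mu))\big),\\
E_g:=\{\mu\in\Sigma\ :\ c_{b_*}(z(\mu))\ge3/4\}.
\end{gather*}

These games belong to $\cC_r$. Indeed, $w_\iota$ is linear with coefficients bounded by $d$. The partial derivatives of order $j\le r$ of $\mu\mapsto c_b(z(\mu))$ are therefore bounded by $C_r(d/\sigma)^j$. Locally, $G_k$ is zero or equals $a_by_b$ for a single word $b$. The coefficient $a_b$ is a fixed smooth function of $\Theta(c_b/\eta-1)$ and of two products of at most $K$ cutoffs. The chain and product rules bound all partial derivatives of $\varphi_\iota$ of order at most $r$ on $\Sigma$ by
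$$
C_r\,\delta\Big(\frac{Kd}{\sigma\eta}\Big)^r=C_r\,\delta\,(8K^{21})^r=8^rC_rK^{-r},
$$
which is at most $1/30$ for large $K$.

\subsection{Estimates}

The next lemma is the main estimate. It involves the functions
$$
F_k(\theta):=\frac{(\delta_k(1-\theta))^R}{(\delta_k(1-\theta))^R+\theta^R},\qquad k=1,\ldots,K,
$$
which decrease from $F_k(0)=1$ to $F_k(1)=0$. By \eqref{eq:calculus}, $F_k(S)=\int_0^1(-F_k')P_\theta\,\d\theta$ is an average of conditional expectations. Almost all of its weight lies in a short window of times, and these windows are ordered by $k$.

\begin{Lem}\label{lem:filter}
Consider a $\tau$-solution with $\tau\le K^{-38r}$. Set $z:=z(\mu_1)$ and $\bar z_k:=F_k(S)\,G_k(z)\in[-1,1]^n$. Then
$$
\sum_{k=1}^K\E\|z_k-\bar z_k\|\le CK^{-2}.
$$
\end{Lem}

\begin{proof}
In the first three steps we fix $\iota=(k,l,\nu)$ and omit it from the notation. We write $G$ for the real random variable $G_{k,\nu}(z)$. Then
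$$
w=A\Psi+e,\qquad\Psi=\Pi(w)+\beta(w-\sigma G),\qquad|w|\le\sqrt2,\qquad|G|\le1,
$$
where the first identity defines the error $e$.
\vspace{5pt}

\noindent\emph{Step 1.} We show that $w$ is small. Since $A$ is self-adjoint, $\E[\overline\Psi A\Psi]$ is real, so $\Im\E[\overline\Psi w]=\Im\E[\overline\Psi e]$. The product $\overline{\Pi(w)}\,w$ is also real. Hence
$$
|\Im\beta|\,\E|w|^2\le|\beta|\sigma\,\E|w|+\E|e| .
$$
By \eqref{eq:beta} and Young's inequality,
\begin{equation}\label{eq:L2}
\E|w|^2\le\frac{R^2\sigma^2}4+\frac R{|\beta|}\,\E|e| .
\end{equation}

\noindent\emph{Step 2.} We show that the truncation $\Pi$ has little effect. Since $A$ is a contraction, $\E|w-e|^2\le\E|\Psi|^2$. Pointwise,
$$
|w-e|^2\ge|w|^2-3|e|,\qquad|\Psi|^2\le|\Pi(w)|^2+3|\beta|(|w|+\sigma)^2 .
$$
Moreover, $\Pi$ shrinks $w$ radially and only when $|w|>1/8$, so $|w|^2-|\Pi(w)|^2\ge|w-\Pi(w)|/8$. Combining these inequalities with \eqref{eq:L2} gives
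$$
\E|w-\Pi(w)|\le C\big(\delta R^2\sigma^2+R\,\E|e|\big).
$$
A bound of the same form holds for $\E|e'|$, where $e':=e+A(\Pi(w)-w)$.
\vspace{5pt}

\noindent\emph{Step 3.} The equation for $w$ now reads
$$
\big((1+\beta)S-\beta\big)w=-\beta\sigma(I-S)G+e' .
$$
The function $f(\theta):=((1+\beta)\theta-\beta)^{-1}$ has its pole at $\theta_\beta:=\beta/(1+\beta)$, and $\Im\theta_\beta=\Im\beta/|1+\beta|^2\neq0$. We have $f(1)=1$ and
$$
\int_0^1|f'|\,\d\theta\le\int_\R\frac{\d\theta}{|1+\beta|\,|\theta-\theta_\beta|^2}=\frac{\pi|1+\beta|}{|\Im\beta|}\le\frac{CR}\delta .
$$
We apply $f(S)$ to the equation and use \eqref{eq:calculus} and Step 2 to obtain
\begin{equation}\label{eq:resolvent}
\E\Big|\frac w\sigma-f_\beta(S)G\Big|\le C\Big(R^3\sigma+\frac{R^2}{\delta\sigma}\,\E|e|\Big),\qquad f_\beta(\theta):=\frac{\beta(1-\theta)}{\beta(1-\theta)-\theta}.
\end{equation}

\noindent\emph{Step 4.} As $l$ varies, $\beta_\iota/\delta_k$ runs through the roots of $\zeta^R=-1$. Comparing power series at $x=0$ shows that
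$$
\avg_{\zeta^R=-1}\ \frac1{1-x/\zeta}=\frac1{1+x^R}
$$
as rational functions. With $x=\theta/(\delta_k(1-\theta))$, this reads $\avg_lf_{\beta_\iota}=F_k$. We average \eqref{eq:resolvent} over $l$ and $\nu$, and sum over $k$. Taking real parts and applying $\cl$ does not increase the distance to a point of $[-1,1]$. Therefore
$$
\sum_{k=1}^K\E\|z_k-\bar z_k\|\le CK\Big(R^3\sigma+\frac{R^2\tau}{\delta\sigma}\Big)\le C\big(K^{-2}+K^{14+22r}\tau\big)\le CK^{-2}.\qedhere
$$
\end{proof}

\begin{Prop}\label{prop:end}
Every $\tau$-solution with $\tau\le K^{-38r}$ satisfies $\P(\mu_1\notin E_g)\le C/K$.
\end{Prop}

\begin{proof}
Define $\theta_0<\ldots<\theta_K$ by $\theta_k/(1-\theta_k)=2^{(k+1/2)/K}\delta$. Since $R=2K^2$,
$$
F_k(\theta_k)\le2^{-K},\qquad1-F_k(\theta_{k-1})\le2^{-K}.
$$
Let $z$ and $\bar z$ be as in Lemma~\ref{lem:filter}, and set $\tilde z_k:=\int_0^{\theta_k}(-F_k')\,P_\theta G_k(z)\,\d\theta$. Then $|\tilde z_k-\bar z_k|_\infty\le2^{-K}$, and $\tilde z_k$ is measurable at time $\theta_k$. By Lemma~\ref{lem:counter}(a), $\xi_k(\tilde z)$ is measurable at time $\theta_{k-1}$. Consequently,
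$$
\E\langle\xi_k(\tilde z),G_k(z)-\bar z_k\rangle=\int_0^1(-F_k'(\theta))\,\E\langle\xi_k(\tilde z),G_k(z)-P_\theta G_k(z)\rangle\,\d\theta\le2^{1-K},
$$
because the expectation in the integral vanishes for $\theta\ge\theta_{k-1}$ and is at most $2$ otherwise. By Lemmas~\ref{lem:counter}(a) and~\ref{lem:filter}, replacing $\xi_k(\tilde z)$ by $\xi_k(z)$ changes the left-hand side by at most $C(K^{-2}+K2^{-K})$. We sum over $k$ and use Lemma~\ref{lem:counter}(b) to arrive at
$$
\frac14\,\P(\mu_1\notin E_g)\le2K\eta+CK\big(K^{-2}+K2^{-K}\big)\le\frac CK.\qedhere
$$
\end{proof}

\subsection{Counting queries}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i) and (iii)]
Since $\eps\le(2/K)^{80r}$, we have $\sqrt{2\eps}\le K^{-38r}$ for large $K$. Part (i) follows from Lemma~\ref{lem:response} and Proposition~\ref{prop:end}.

For (iii), consider a scheme with $Q\le2^{K-1}$ queries, and regard its output as query number $Q+1\le2^K-1$. Choose all keys independently and uniformly. We run the scheme in a modified experiment, in which its $j$-th query $\mu^j$ is answered using $G^{(j)}$ in place of $G$. By Lemma~\ref{lem:counter}(c), $\mu^j$ depends only on the scheme's random seed and on the keys with $i(b)<j$. Since $|z(\mu^j)|_\infty\le2$, Hoeffding's inequality gives
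$$
\P\big(c_b(z(\mu^j))\ge\eta\big)\le e^{-n\eta^2/8}=e^{-K^2/8}\qquad\text{whenever }i(b)\ge j .
$$
With probability at least $1-4^Ke^{-K^2/8}\ge9/10$, none of these events occurs. In that case, Lemma~\ref{lem:counter}(c) and induction on $j$ show that the modified run coincides with the true run, derivatives included. Moreover, the output satisfies $c_{b_*}(z(\mu^{Q+1}))<\eta$.

The function $c_{b_*}(z(\cdot))$ is Lipschitz for $|\cdot|_1$ with constant $d/\sigma=8K^{18}\le1/(4\eps)$. Hence the output is at distance greater than $\eps$ from $E_g$. This happens with probability at least $9/10$ on average over the keys, and therefore for at least one choice of keys.
\end{proof}

\section{Convergence proof}
\label{sec:upper}

In this section, we prove Theorem~\ref{thm:upper}. Constants $C$, and those implicit in $O(h)$, depend only on $\gamma$, $\Lambda$ and $T$. The iterates $W_{k,b}$ need not converge as $b$ grows. However, an oscillation between consecutive iterates makes the value process fluctuate, and a bounded, nearly martingale process can do so in only a few periods.

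\subsection{Estimates}

Set $B:=\Lambda(1+T)$ and $\bar\kappa:=(I+\kappa)/2$. The regret of an action $a$ against a value $p\in\R^d$ is
$$
\cR(x,\mu,a,p):=\ell(x,\mu,a)+\sum_{y\ne x}\lambda_y(x,\mu,a)(p(y)-p(x))-H(x,\mu,\Delta_xp)\ \ge0 .
$$

\begin{Lem}\label{lem:regret}
Let $p,p'\in[0,B]^d$ and $a:=\hat\alpha(x,\mu,\Delta_xp)$. Then $|a|_2$, $\sum_y\lambda_y(x,\mu,a)$ and $|H(x,\mu,\Delta_xp)|$ are bounded by $C$, and
$$
\cR(x,\mu,a,p')\le\frac\Lambda\gamma\sum_y\bar\kappa(x,y)\,(p'(y)-p(y))^2 .
$$
\end{Lem}

\begin{proof}
Let $f_p(a'):=\ell(x,\mu,a')+\sum_{y\ne x}\lambda^1_ya'_y(p(y)-p(x))$. By strong convexity, $f_p(a')\ge f_p(a)+\gamma|a'-a|_2^2$ for every action $a'$. Taking $a'=0$ and using $|\lambda^1|_2^2\le\Lambda$ gives $\gamma|a|_2^2\le\Lambda+B\sqrt\Lambda\,|a|_2$. The three bounds follow.

Next let $a'$ minimize $f_{p'}$, and set $e:=p'-p$. Then
\begin{align*}
\cR(x,\mu,a,p')=f_{p'}(a)-f_{p'}(a')&\le-\gamma|a-a'|_2^2+\sum_{y\ne x}\lambda^1_y(a_y-a_y')(e(y)-e(x))\\
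&\le\frac1{4\gamma}\sum_{y\ne x}(\lambda^1_y)^2(e(y)-e(x))^2 .
\end{align*}
We conclude with $(\lambda^1_y)^2\le\Lambda\kappa(x,y)$ and $(e(y)-e(x))^2\le2e(y)^2+2e(x)^2$.
\end{proof}

The minimizer $\hat\alpha$ is continuous in $\mu$, so the forward equations in Algorithm~\ref{alg} have solutions in $\Sigma$ by Peano's theorem. Each $v_{k,b}$ is the value function of a control problem with terminal cost $W_{k,b}$. Comparison with the zero control gives, by induction, $0\le v_{k,b}(t)\le\Lambda(1+T-t)$. Hence all $W_{k,b}$ lie in $[0,B]^d$, and Lemma~\ref{lem:regret} yields
\begin{equation}\label{eq:vW}
|v_{k,b}(t)-W_{k,b}|_\infty\le Ch,\qquad t\in[t_k,t_{k+1}].
\end{equation}

\subsection{Multi-rate Picard algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\pi_{k,b}(t)$ be the law, at the node $(k,b)$, of a tagged player who starts from $\pi_0$ and uses $\alpha$. For $f\in\R^d$, set
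$$
\|f\|_{k,b}^2:=\sum_{x,y}\pi_{k,b}(t_{k+1})(x)\,\bar\kappa(x,y)f(y)^2 .
$$
By Lemma~\ref{lem:regret}, the law moves by at most $Ch$ in $|\cdot|_1$ during a period. If $|f|_\infty\le B$, then $\|f\|^2_{k,b}$ therefore changes by $O(h)$ when the node is replaced by its parent, or when $t_{k+1}$ is replaced by another time of the period. For $k\ge1$ let $D_{k,b}:=W_{k,b}-W_{k-1,\lfloor b/2\rfloor}$, and define
$$
\cS_k:=2^{-k}\sum_{b\ge0}\|W_{k,b}\|_{k,b}^2,\qquad
\cD_k:=2^{-k}\sum_{b\ge0}\|D_{k,b}\|_{k,b}^2,\qquad
\cE_k:=2^{-k}\sum_{b\ge1}\|W_{k,b}-W_{k,b-1}\|_{k,b}^2 .
$$

\noindent\emph{Step 1.} Let $v(t)$ equal $v_{k,b}(t)$ at the node $(k,b)$. For a control $\alpha'$ with law $\pi'$, we differentiate $\sum_x\pi'_t(x)v(t,x)$ on each period. The jump at $t_k$ has mean zero, because $\pi'_{t_k}$ does not depend on $\omega_k$. Thus
$$
J(\pi_0,\alpha';\mu)=\sum_x\pi_0(x)v_{0,0}(0,x)+\E\int_0^T\sum_x\pi'_t(x)\,\cR(x,\mu_t,\alpha'(t,x),v(t))\,\d t .
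$$
The first term on the right is therefore the optimal cost. For $\alpha'=\alpha$ we apply Lemma~\ref{lem:regret} with $p=W_{k,b-1}$ and $p'=v_{k,b}(t)$, and then \eqref{eq:vW}. The node $(k,0)$ has probability $2^{-k}$, and we obtain
\begin{equation}\label{eq:gap}
J(\pi_0,\alpha;\mu)-\inf_{\alpha'}J(\pi_0,\alpha';\mu)\le Ch\sum_{k=0}^K\big(\cE_k+2^{-k}+h\big).
\end{equation}
Since $(K+1)h=T$, it suffices to show that $\sum_k\cE_k\le C$.
\vspace{5pt}

\noindent\emph{Step 2.} The definition of $W_{k-1,b}$ and \eqref{eq:vW} give $|D_{k,2b}+D_{k,2b+1}|_\infty\le Ch$. Hence, componentwise,
$$
\tfrac12\big(W_{k,2b}^2+W_{k,2b+1}^2\big)=W_{k-1,b}^2+\tfrac12\big(D_{k,2b}^2+D_{k,2b+1}^2\big)+O(h).
$$
It follows that $\cS_k=\cS_{k-1}+\cD_k+O(h)$. As $0\le\cS_k\le B^2$, we conclude that $\sum_{k=1}^K\cD_k\le C$.
\vspace{5pt}

\noindent\emph{Step 3.} We compare the laws at neighboring nodes. Set
$$
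\vartheta_k:=2^{-k}\sum_{b\ge1}\big|\pi_{k,b}(t_{k+1})-\pi_{k,b-1}(t_{k+1})\big|_1 .
$$
If $b$ is odd, then $b$ and $b-1$ have the same parent. If $b$ is even, their parents are the neighbors $b/2$ and $b/2-1$. Hence $\vartheta_k\le\vartheta_{k-1}/2+Ch$. Since $\vartheta_0=0$, we get $\vartheta_k\le Ch$, and therefore
\begin{equation}\label{eq:shift}
2^{-k}\sum_{b\ge1}\|D_{k,b-1}\|^2_{k,b}\le\cD_k+Ch .
\end{equation}

\noindent\emph{Step 4.} For $k,b\ge1$,
$$
W_{k,b}-W_{k,b-1}=D_{k,b}-D_{k,b-1}+\mathbf 1_{\{b\text{ even}\}}\big(W_{k-1,b/2}-W_{k-1,b/2-1}\big).
$$
We use \eqref{eq:shift} and the inequality $(x-x'+y)^2\le6x^2+6x'^2+\frac32y^2$. The last term is present only for even $b$, so
$$
\cE_k\le12\,\cD_k+\tfrac34\,\cE_{k-1}+Ch,\qquad\cE_0=0 .
$$
Summing over $k$ and using Step 2 gives $\sum_k\cE_k\le C$. In view of \eqref{eq:gap}, the proof is complete.
\end{proof}

\section{Finite-player games}
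\label{sec:N}

In this section, $(\cG_t)$ is the filtration generated by the paths of all players.

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
We show that $\bar\mu_1$ is a $C\sqrt\eps$-solution for an absolute constant $C$. Since $C\sqrt\eps\le K^{-38r}$ for large $K$, Proposition~\ref{prop:end} then applies.

Fix a type $j$. It has $M:=2(N+1)/d\ge\eps^{-2}$ players, and all averages below are over these players. Set $D:=\psi_j(\bar\mu_1)/c_0\in[-1,1]$. The function $g$ is $Cd$-Lipschitz for $|\cdot|_1$, and $|\mu^{-i}_1-\bar\mu_1|_1\le2/N$. Hence the terminal cost of player $i$, whose spin we denote by $s^i$, is within $C/M$ of $(1-s^i_1D)/2$.
\vspace{5pt}

\noindent\emph{Step 1.} Let $\cH^i$ be the set of terminal values of square-integrable martingales of finite variation that start at zero and jump only when player $i$ jumps. Two players never jump simultaneously, so these spaces are orthogonal in $L^2$. By the Bessel and Cauchy--Schwarz inequalities,
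\begin{equation}\label{eq:Bessel}
\avg_i\big|\E[Z^iF]\big|\le M^{-1/2}\,\|F\|_{L^2}\max_i\|Z^i\|_{L^2},\qquad Z^i\in\cH^i,\ F\in L^2 .
\end{equation}
Let $a^i_t\in[0,2]$ be the control of player $i$ towards the opposite spin, and set $u^i_t:=s^i_{t-}(1-a^i_t)$. Her spin has drift $-4s^i+2u^i$. Hence
\begin{equation}\label{eq:spin}
s^i_1=e^{-4}s^i_0+\int_0^12\rho\,u^i\,\d t+U^i,\qquad U^i\in\cH^i,\quad\|U^i\|_{L^2}\le C .
\end{equation}
Let $Y_t:=\rho(t)\,\E[D\,|\,\cG_{t-}]$, realized as a predictable function of the paths with values in $[-1,1]$. Let $F:=\int_0^1(\frac12Y^2-\rho YD)\,\d t$. As in Lemma~\ref{lem:response},
$$
J^i\ge\frac12+\frac12\E\int_0^1(u^i-Y)^2\,\d t+\E\Big[F-\frac12\big(e^{-4}s^i_0+U^i\big)D\Big]-\frac CM .
$$

\noindent\emph{Step 2.} Let player $i$ deviate to the control $1-s^i_{t-}Y_t$, with all other components zero. Her old and new jump rates lie in $[1,3]$, and the rates of the others are unchanged as functions of the paths. By Girsanov's theorem for point processes, the new law has a density $L^i$ with $L^i-1\in\cH^i$ and $\|L^i\|_{L^4}\le C$.

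Define $\tilde U^i$ by \eqref{eq:spin} with $Y$ in place of $u^i$. It is bounded by $C$. It is the terminal value of a martingale under the new law that starts at zero, has finite variation, and jumps only when player $i$ does. Multiplying by the density process shows that $L^i\tilde U^i\in\cH^i$, with $L^2$ norm at most $C$. The cost of the deviation is at most
$$
\frac12+\E\Big[L^i\Big(F-\frac12\big(e^{-4}s^i_0+\tilde U^i\big)D\Big)\Big]+\frac CM .
$$

\noindent\emph{Step 3.} The $\eps$-Nash property now gives
$$
\frac12\E\int_0^1(u^i-Y)^2\,\d t\le\eps+\big|\E[(L^i-1)F]\big|+\big|\E[(L^i-1)D]\big|+\big|\E[(L^i\tilde U^i-U^i)D]\big|+\frac CM .
$$
The variables $F$ and $D$ are bounded and do not depend on $i$. By \eqref{eq:Bessel}, the average of the right-hand side is at most $\eps+CM^{-1/2}\le C\eps$. Since $\avg_is^i_0=0$, averaging \eqref{eq:spin} yields
$$
m_j(\bar\mu_1)-A\psi_j(\bar\mu_1)=\avg_i\int_0^12\rho\,(u^i-Y)\,\d t+\avg_iU^i .
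$$
The first term has $L^2$ norm at most $C\sqrt\eps$. By orthogonality, the second has $L^2$ norm at most $CM^{-1/2}$. This holds for every type, so $\bar\mu_1$ is a $C\sqrt\eps$-solution.

Finally, we check the bound on the controls for the MPE. Its value function $v$ lies in $[0,1]$, because $g\in[0,1]$ and one action has zero running cost. Its control towards $x'$ is $(1-v(t,x',\mu)+v(t,x,\mu))^+\le2$, and its other components vanish.
\end{proof}

\subsection{Equilibria without an external signal}

\begin{proof}[Proof of Proposition~\ref{prop:N}]
Here constants may depend on the data and on $K$, and we may assume that $N^{-1/2}<h$. Let player $0$ use any strategy that costs no more than the prescribed one, while the others conform. Strong convexity gives $\ell(x,\mu,a)\ge\frac\gamma2|a|_2^2-\Lambda$. Her total jump rate $r_t$ therefore satisfies $\E\int_0^Tr_t^2\,\d t\le C$. We write $\mu_t$ and $v(t)$ for the flow and the value along the nodes selected by the parities.
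\vspace{5pt}

\noindent\emph{Step 1.} The process $\mu^{-0}-\mu$ starts at $O(1/N)$, and its drift is bounded by $C(|\mu^{-0}_t-\mu_t|_1+1/N)$. Its martingale part has jumps of size $O(1/N)$ at a rate $O(N)$. The inequalities of Doob and Gr\"onwall give
$$
\E\sup_{t\le T}|\mu^{-0}_t-\mu_t|_1\le CN^{-1/2}.
$$

\noindent\emph{Step 2.} Let $Z_t$ be $1$ or $-1$ according to whether the number of jumps up to time $t$ is even or odd. Let $\Gamma_t$ be the total jump rate of all players, so that $Z$ has drift $-2\Gamma Z$. Fix $k\ge1$ and set $s:=t_k-N^{-1/2}$. For $t\in[s,t_k)$, let $\bar\Gamma_t$ be the total rate that players $1,\ldots,N$ would have if no one had moved since time $s$. It is $\cG_s$-measurable, and $\bar\Gamma_t\ge cN$ for some $c>0$.

If $n_t$ is the number of jumps of these players in $(s,t]$, then $|\Gamma_t-\bar\Gamma_t|\le r_t+C(1+n_t)$ and $\E n_t\le CN^{1/2}$. Variation of constants gives
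$$
\E[Z_{t_k}|\cG_s]=e^{-2\int_s^{t_k}\bar\Gamma}Z_s-2\int_s^{t_k}e^{-2\int_t^{t_k}\bar\Gamma}\,\E\big[(\Gamma_t-\bar\Gamma_t)Z_t\,\big|\,\cG_s\big]\,\d t .
$$
Using the Cauchy--Schwarz inequality for the term containing $r_t$, we find $\E\big|\E[Z_{t_k}|\cG_s]\big|\le CN^{-1/2}$. Also, $\P(X^0_{t_k}\ne X^0_s)\le\E\int_s^{t_k}r_t\,\d t\le CN^{-1/4}$. Hence, for every $\cG_s$-measurable $\zeta\in\R^d$ with $|\zeta|_\infty\le C$,
\begin{equation}\label{eq:parity}
\big|\E[Z_{t_k}\,\zeta(X^0_{t_k})]\big|\le CN^{-1/4}.
\end{equation}

\noindent\emph{Step 3.} Consider the process
$$
v(t,X^0_t)+\int_0^t\ell(X^0_{t'},\mu^{-0}_{t'},\alpha^0_{t'})\,\d t' .
$$
Within a period, and when $X^0_t=x$, its drift is at least
$$
H(x,\mu^{-0}_t,\Delta_xv(t))-H(x,\mu_t,\Delta_xv(t))\ge-C|\mu^{-0}_t-\mu_t|_1 ,
$$
where we used that the minimizers are bounded. At time $t_k$, when the game leaves the node $(k-1,b)$, the process jumps by $Z_{t_k}\zeta(X^0_{t_k})$ with $\zeta:=\frac12(v_{k,2b}-v_{k,2b+1})(t_k)$. At time $T$, $v(T)=g(\cdot,\mu_T)$. By Step 1 and \eqref{eq:parity},
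$$
J^0\ge v_{0,0}(0,X^0_0)-CN^{-1/4}.
$$
For the prescribed strategy, we repeat the argument with $v$ replaced by the cost-to-go of $\alpha$ in the mean-field game. This function solves the corresponding linear equations, with the same averaging at the times $t_k$. Writing $\pi_0$ for the unit mass at $X^0_0$, we find that the prescribed strategy costs at most
$$
J(\pi_0,\alpha;\mu)+CN^{-1/4}\le v_{0,0}(0,X^0_0)+\frac{C_*}K+CN^{-1/4},
$$
by Theorem~\ref{thm:upper}. The two bounds prove the claim for player $0$, and the same argument applies to every player.
\end{proof}

\end{document}
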